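\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb, amsmath, cite, framed}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{defn}[thrm]{Definition}
\newcommand{\SVSC}{\mbox{S$\mathcal{V}$SC}}
\newcommand{\IVSC}{\mbox{I$\mathcal{V}$SC}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Distributed Averaging in a Deterministic Framework: A Short Proof under a Signal-Count Condition, and a Counterexample without It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the Distributed-Averaging (DA) algorithm of Topley and Krishnamurthy. Their main theorem asserts that it achieves average-consensus, under arbitrary delays, whenever the network is strongly connected over infinitely many disjoint time intervals. We show that this is false in general, by a counterexample with five nodes and delayed signals. The theorem becomes true under the added condition $\sum_\ell 1/N_\ell=\infty$, where $N_\ell$ is the number of signals received in the $\ell$th interval. This condition includes the case of bounded $N_\ell$, which the original argument tacitly assumes. Our proof uses only the Pythagorean theorem and the Cauchy--Schwarz inequality, and it gives a convergence rate. For at most four nodes we prove the theorem with no condition on $N_\ell$.
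\end{abstract}

\begin{center} \Large Glossary \end{center}
\begin{framed}
\begin{itemize}
\item DA, the Distributed-Averaging algorithm of \cite{TK11}, restated in (\ref{da1})--(\ref{da2}).
\item \SVSC, a ``singly $\mathcal{V}$-strongly connected'' time interval, see Definition \ref{defconn}.
\item \IVSC, an ``infinitely $\mathcal{V}$-strongly connected'' communication sequence, see Definition \ref{defconn}.
\item $u$, the vector $(1,\ldots,1)'\in\mathbb{R}^n$.
\item $P(w_1,\ldots,w_r)$, the orthogonal projection of $u$ onto $\mathrm{span}\{w_1,\ldots,w_r\}$.
\end{itemize}
\end{framed}

\section{Introduction}

In the average-consensus problem each of $n$ nodes holds an initial vector, and every node must learn the mean of these vectors. Topley and Krishnamurthy \cite{TK11} proposed the DA algorithm for networks with directed and arbitrarily delayed signals. Their main result, the theorem titled ``DA Sufficient Conditions'', is the following assertion.
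\begin{itemize}
\item (TK): the DA algorithm achieves average-consensus under every \IVSC{} communication sequence.
\end{itemize}
The abstract of the journal version \cite{TK12} makes the same claim.

Our aim was a simpler proof of (TK). We cannot prove it at full strength, because it is false. We prove the following instead, where $N_\ell$ denotes the number of signals received in the $\ell$th strongly connected interval.\\
(i) For every $n$, (TK) holds when $\sum_\ell 1/N_\ell=\infty$ (Theorem \ref{thmmain}). The proof takes half a page and replaces the fifteen lemmas used in \cite{TK11}. It also bounds the convergence rate, a question that \cite{TK11} leaves for future work.\\
(ii) For $n\le4$, (TK) holds as stated (Theorem \ref{thmsmall}).\\
(iii) For $n=5$, (TK) fails for a suitable sequence of delayed signals (Theorem \ref{thmcounter}).

The proof of (i) is independent of (ii) and (iii). Most of the paper's length is spent on (iii), which shows that some added hypothesis is unavoidable.

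\subsection{Relation to Past Work}

The gap in \cite{TK11} is in the last lemma of the proof, ``DA Network Convergence to Average-Consensus''. The earlier lemmas show that, for each fixed $\gamma>0$, all updates in intervals with index $\ell\ge\ell_\gamma$ have size at most $\sqrt\gamma$. The triangle inequality then bounds each coordinate of the error by $N_\ell\sqrt\gamma$, and $\gamma$ is taken to be of order $N_\ell^{-2}$. This makes $\gamma$ depend on $\ell$, so $\ell\ge\ell_\gamma$ need no longer hold. The step is valid when $N_\ell$ is bounded. We keep from \cite{TK11} the idea of following the $j$th coordinate of the estimate along a communication path that starts at node $j$.

The closest earlier argument known to us is that of Mossel and Tamuz \cite[Lemma 2.5 and Proposition 4.3]{MT09}. They study synchronous minimum-variance updates on a fixed undirected graph. They use the orthogonality of each update to prove convergence to the average when agents remember their initial values. Combining the Pythagorean theorem with Cauchy--Schwarz along a chain of projections is also classical: it is the proof of Kakutani's lemma in the method of alternating projections \cite[Lemma 4.3]{Gi18}. Our proof of (i) applies this device along a communication path.

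Moreau \cite{Mo03} showed that unbounded intercommunication intervals can prevent consensus for linear updates with directed communication, and Lorenz \cite{Lo11} studies how fast such intervals may grow. Those results do not cover the DA algorithm, whose weights are adaptive and whose nodes retain their initial data. Our counterexample rests on a principle that we take from work on divergent products of projections \cite{Pa12}, \cite{KP15}: many small projections can turn a vector through a large angle with almost no loss of length. The work here lies in making the DA algorithm generate such projections from its own initial state. No proof below relies on a cited result.

\subsection{Outline}

Sec.~\ref{secprob} gives the communication model and Sec.~\ref{secalg} the algorithm. Sec.~\ref{secmain} states the three theorems, and Sec.~\ref{secconc} concludes. The proofs are in Appendix \ref{secapp}.

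\section{The Average-Consensus Problem and Communication Assumptions}\label{secprob}

\subsection{Problem Formulation}

Let $\mathcal{V}=\{1,\ldots,n\}$ with $n\ge2$. Node $i$ has an initial vector $s_i(0)\in\mathbb{R}^d$ and keeps an estimate $\hat s_i(t)$ of $\bar s(0)=\frac1n\sum_i s_i(0)$. Time runs over $[0,\tau)$, where $\tau\le\infty$. As in the proof given in \cite{TK11}, \emph{average-consensus is achieved} if $\hat s_i(t)\to\bar s(0)$ as $t\to\tau$ for every $i$.

\subsection{Node Communication}

A signal $S^{ij}(t_0,t_1)$ leaves node $j$ at time $t_0$ and reaches a node $i\ne j$ at a time $t_1\in[t_0,\tau)$. A communication sequence is a set of signals subject to two assumptions.
\begin{itemize}
\item (A1): for each $t<\tau$, only finitely many signals are transmitted in $[0,t]$.
\item (A2): a node receives at most one signal at any instant. It updates at once, and at no other time.
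\end{itemize}
Assumption (A1) ensures that the updates can be carried out one after another. The arguments $t$ and $t(+)$ refer to values before and after any update at time $t$.

A \emph{communication path} from $j$ to $i$ is a finite list of signals, the first leaving $j$ and the last reaching $i$. Each signal after the first leaves the node that received the previous one, strictly after that reception.

\section{The Distributed-Averaging Algorithm}\label{secalg}

Besides $\hat s_i$, node $i$ stores $s_i(0)$ and a vector $\hat v_i\in\mathbb{R}^n$. Let $e_i$ be the $i$th unit vector, and let $V^+$ be the pseudo-inverse of a matrix $V$.

\begin{framed}
\centerline{Distributed Averaging (DA) \cite{TK11}}
\noindent Initialization:
\begin{equation}\label{da1}
\hat v_i(0)=\tfrac1n e_i,\qquad \hat s_i(0)=\tfrac1n s_i(0).
\end{equation}
Update on receiving $S^{ij}(t_0,t_1)$:
\begin{equation}\label{da2}
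\begin{aligned}
\hat v_i(t_1(+))&=\tfrac1n VV^+u, & V&=[\hat v_i(t_1),\hat v_j(t_0),\tfrac1n e_i],\\
\hat s_i(t_1(+))&=\tfrac1n V_sV^+u, & V_s&=[\hat s_i(t_1),\hat s_j(t_0),\tfrac1n s_i(0)].
\end{aligned}
\end{equation}
\end{framed}

Put $v_i=n\hat v_i$. The matrix $VV^+$ is the orthogonal projector onto the column space of $V$, so
\begin{equation}\label{upd}
v_i(0)=e_i,\qquad v_i(t_1(+))=P\big(v_i(t_1),v_j(t_0),e_i\big).
\end{equation}
We call $v_i(t_1)$ and $v_j(t_0)$ the \emph{inputs} of this update, and $v_i(t_1(+))$ its \emph{output}. With $\mathbf{S}=[s_1(0),\ldots,s_n(0)]$, induction gives $\hat s_i=\mathbf{S}\hat v_i$, and hence
\begin{equation}\label{err}
\hat s_i(t)-\bar s(0)=\tfrac1n\mathbf{S}\big(v_i(t)-u\big).
\end{equation}
Thus average-consensus is achieved for all initial data if and only if
$$M(t)=\max_i\|u-v_i(t)\|^2$$
tends to zero.

\section{Main Results: Analysis of the DA Algorithm}\label{secmain}

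\begin{defn}\label{defconn}
A time interval is \SVSC{} if the signals both transmitted and received in it contain a communication path from each node to every other node. A communication sequence is \IVSC{} if there are \SVSC{} intervals $[a_\ell,b_\ell]\subset[0,\tau)$, $\ell=1,2,\ldots$, with $b_\ell<a_{\ell+1}$.
\end{defn}

The displayed form of the \IVSC{} condition in \cite{TK11}, read literally, asks for slightly more. Time is cut into consecutive intervals, each ending as soon as it becomes \SVSC, and no signal may cross a cut. We call such a sequence \emph{strictly} \IVSC. Our convergence theorems do not need this restriction, and our counterexample satisfies it.

\subsection{Sufficient Conditions for Average-Consensus}

\begin{thrm}\label{thmmain}(DA Sufficient Conditions and Rate) Consider an \IVSC{} sequence, and let $N_\ell$ be the number of signals received during $[a_\ell,b_\ell]$. Then for every $m$,
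$$M(b_m(+))\le(n-1)\prod_{\ell=1}^m\Big(1-\frac1{nN_\ell}\Big).$$
In particular, the DA algorithm achieves average-consensus if $\sum_\ell1/N_\ell=\infty$.
\end{thrm}
\begin{IEEEproof} See Sec.~\ref{appconv}. \end{IEEEproof}

If $N_\ell$ is bounded, the error decays geometrically in $m$. The series also diverges if $N_\ell$ is bounded only along a subsequence, or if $N_\ell=O(\ell\log\ell)$. No bound is placed on the delays, on the lengths of the intervals, or on the traffic between intervals.

\begin{thrm}\label{thmsmall}(At Most Four Nodes) If $n\le4$, the DA algorithm achieves average-consensus under every \IVSC{} sequence.
\end{thrm}
\begin{IEEEproof} See Sec.~\ref{appconv}. \end{IEEEproof}

\subsection{Insufficiency of the \IVSC{} Condition}

\begin{thrm}\label{thmcounter}(Five-Node Counterexample) For $n=5$ and any horizon $\tau$, there are a strictly \IVSC{} sequence, with delays, and an $\varepsilon>0$ such that $\|u-v_i(t)\|\ge\varepsilon$ for all $i$ and all $t<\tau$. Hence the DA algorithm does not achieve average-consensus for the data $s_i(0)=e_i\in\mathbb{R}^5$.
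\end{thrm}
\begin{IEEEproof} See Sec.~\ref{appcounter}. \end{IEEEproof}

Some coordinate of $u-v_1(t)$ then fails to tend to zero. By (\ref{err}), the algorithm therefore also fails for some scalar data.

\section{Conclusion}\label{secconc}

A strongly connected interval with $N$ receptions multiplies the largest squared error $M$ by at most $1-1/(nN)$. This proves average-consensus when $\sum_\ell1/N_\ell=\infty$. The condition can be dropped for $n\le4$ but not for $n=5$. We do not claim that it is the weakest possible growth condition. We also leave open whether (TK) holds when all signals are instantaneous.

\section{Appendix}\label{secapp}

\subsection{Algorithm Convergence Proofs}\label{appconv}

Let $w$ be either input of an update at node $i$, and let $w^+$ be the output. By (\ref{upd}), $u-w^+$ is orthogonal to $w$, $w^+$ and $e_i$. Therefore
\begin{equation}\label{pyth}
\|w^+-w\|^2=\|u-w\|^2-\|u-w^+\|^2,
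\end{equation}
and the $i$th coordinate of $v_i(t)$ always equals $1$. In particular each $\|u-v_i(t)\|$ is non-increasing, and so is $M(t)$.

\medskip
\emph{Theorem \ref{thmmain}} (DA Sufficient Conditions and Rate)
\begin{IEEEproof}
Let $[a,b]$ be an \SVSC{} interval with $N$ receptions. Fix a node $i$ and put $x=u-v_i(b(+))$. For $j\ne i$, follow a communication path from $j$ to $i$, recording also the updates made at each node while the path waits there. This gives a \emph{chain}
$$v_j(a)=w_0,\ w_1,\ \ldots,\ w_m=v_i(b(+)),$$
in which $w_r$ is the output of an update that has $w_{r-1}$ as an input. These updates occur at strictly increasing times in $[a,b]$, so $m\le N$. The $j$th coordinate of $w_0$ is $1$. Hence, by Cauchy--Schwarz and (\ref{pyth}),
$$x_j^2\le\|w_m-w_0\|^2\le N\sum_{r=1}^m\|w_r-w_{r-1}\|^2\le N\big(M(a)-\|x\|^2\big).$$
Since $x_i=0$, summing over $j\ne i$ gives $\|x\|^2\le(n-1)N\big(M(a)-\|x\|^2\big)$. As $i$ was arbitrary,
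$$M(b(+))\le\frac{(n-1)N}{(n-1)N+1}\,M(a)\le\Big(1-\frac1{nN}\Big)M(a).$$
Apply this to each $[a_\ell,b_\ell]$, starting from $M(0)=n-1$. The product tends to zero when $\sum_\ell1/N_\ell=\infty$.
\end{IEEEproof}

\medskip
\emph{Theorem \ref{thmsmall}} (At Most Four Nodes)
\begin{IEEEproof}
Errors do not increase along chains, so all $\|u-v_i(t)\|^2$ have the same limit $\lambda$. By (A1), transmission times tend to $\tau$ as reception times do. By (\ref{pyth}), the distance from an output to each of its inputs therefore tends to zero. So the receiver's coordinate of an output $w$ is $1$, and the sender's coordinate tends to $1$. Also $\|w\|^2=u'w=n-\|u-w\|^2$. The estimates, being bounded, thus approach the set
$$F=\{w:\ \|w\|^2=u'w=n-\lambda,\ \text{at least two coordinates of $w$ equal }1\}.$$
For $n\le4$ this set is finite, because the remaining coordinates number at most two and have a prescribed sum and sum of squares. Eventually the inputs and output of every update have the same nearest point in $F$. Hence each $v_i(t)$ converges, and the chains show that the limits agree. The common limit has $i$th coordinate $1$ for every $i$, so it is $u$.
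\end{IEEEproof}

\subsection{Construction of the Counterexample}\label{appcounter}

\emph{Overview of Proof.} Let $n=5$. Nodes 1 and 2, called the \emph{pair}, act together as one point of the complex plane, and the origin represents consensus. Using delayed signals, the pair can spiral around the origin while losing arbitrarily little radius (Lemma \ref{lemtravel}). It exchanges signals with nodes 3, 4 and 5 in turn. It sends to each from a point chosen to keep that node's error above a fixed level (Lemma \ref{lemsteer}). We first construct each round with an idealized operation. Lemma \ref{lemreal} and an openness argument then replace that operation by actual signals.

\subsubsection{Runs and Ideal Runs}

A \emph{state} is a tuple $(v_1,\ldots,v_5)$ with $v_i=P(v_i,e_i)$ for each $i$. This property holds initially and is preserved by (\ref{upd}). A \emph{run} from a state is a finite list of \emph{deliveries}. A delivery takes the vector $q$ held by a node $j$ at the present or an earlier stage of the run, and replaces $v_i$ by $P(v_i,q,e_i)$ for some $i\ne j$.

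An \emph{ideal run} may also contain \emph{merges}. A merge replaces both $v_1$ and $v_2$ by $P(v_1,v_2,e_1,e_2)$. An operation is \emph{regular} if the arguments of $P$ are linearly independent. An ideal run is regular if all its operations are.

\begin{lem}\label{lemreal}(Removal of Merges) The final state of a regular ideal run can be approximated arbitrarily well by that of a run from the same state. The run is obtained by replacing each merge with finitely many deliveries, in both directions, between nodes 1 and 2.
\end{lem}
\begin{IEEEproof}
Suppose nodes 1 and 2 hold $w_1$ and $w_2$, and let $W=\mathrm{span}\{w_1,w_2,e_1,e_2\}$. Repeat the following four deliveries:
$$w_2\text{ to node 1},\quad\text{the current $v_1$ to node 2},\quad w_1\text{ to node 2},\quad\text{the current $v_2$ to node 1}.$$
The outputs $y_1,y_2,\ldots$ lie in $W$, and each is an input of the next update. By (\ref{pyth}), $y_{m+1}-y_m\to0$. Each of $w_1,w_2,e_1,e_2$ is orthogonal to $u-y_m$ for at least one of any four consecutive $m$. Hence $(u-y_m)'w\to0$ for all $w\in W$, and so $y_m\to P(w_1,w_2,e_1,e_2)$. The lemma follows by induction on the number of operations, because $P$ is continuous at linearly independent arguments.
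\end{IEEEproof}

\subsubsection{Motion of the Pair}

Let $\omega=e^{2\pi\ii/3}$ and $(\omega_3,\omega_4,\omega_5)=(1,\omega,\omega^2)$. For $z\in\mathbb{R}^5$ with $z_3+z_4+z_5\ne0$, define its \emph{image}
$$\phi(z)=\frac{z_3\omega_3+z_4\omega_4+z_5\omega_5}{z_3+z_4+z_5}\in\mathbb{C}.$$
The image is defined whenever $\|u-z\|^2<3$. A vector has image $p$ exactly when its last three coordinates are a nonzero multiple of $(1+2\re(p\bar\omega_k))_{k=3,4,5}$. These three numbers have sum $3$ and sum of squares $3+6|p|^2$. So the vector with image $p$ that is nearest to $u$ is $\tilde p=(1,1,\tilde p_3,\tilde p_4,\tilde p_5)'$, where
\begin{equation}\label{lift}
\tilde p_k=\frac{1+2\re(p\bar\omega_k)}{1+2|p|^2},\qquad\|u-\tilde p\|^2=\E(|p|),\qquad\E(r)=\frac{6r^2}{1+2r^2}.
\end{equation}
The function $\E$ is strictly increasing, and $\E(1)=2$.

The \emph{foot} of two distinct points of $\mathbb{C}$ is the point nearest to $0$ on the line through them. If $\phi(v)\ne\phi(w)$, then $v,w,e_1,e_2$ are independent, and the images of the vectors in their span fill the line through $\phi(v)$ and $\phi(w)$. Hence
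\begin{equation}\label{foot}
P(v,w,e_1,e_2)=\tilde f,\qquad\text{where $f$ is the foot of $\phi(v)$ and $\phi(w)$.}
\end{equation}

Suppose $v_1=v_2=\tilde p$ with $p\ne0$. Let $q$ be a vector held, now or earlier, by a node other than 1. Put $Z=\phi(q)/p$, and assume $\re Z\ne1$ and $\im Z\ne0$. The \emph{move using $q$} consists of delivering $q$ to node 1 and then merging.

\begin{lem}\label{lemmove}(A Single Move) Both operations of a move are regular. They lead to $v_1=v_2=\tilde f$, where
\begin{equation}\label{slope}
f=\frac p{1+\ii\sigma},\qquad\sigma=\frac{\re Z-1}{\im Z}\ne0 .
\end{equation}
\end{lem}
\begin{IEEEproof}
Both $p$ and $\phi(q)$ lie on the line $\{y:\re(y/f)=1\}$, so $f$ is their foot. Since $f\ne p$, (\ref{foot}) shows that $u-\tilde p$ is not orthogonal to $q$. Thus $P(\tilde p,q,e_1)$ has a nonzero coefficient on $q$. Together with $\tilde p,e_1,e_2$ it spans the four-dimensional space $\mathrm{span}\{\tilde p,q,e_1,e_2\}$, and (\ref{foot}) applies.
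\end{IEEEproof}

We call $\sigma$ the \emph{slope} of the move. The pair is \emph{at $p$ with slopes $(a,b)$} if $v_1=v_2=\tilde p$, $p\ne0$, and node 2 has held, during the run, vectors with images $p(1+\ii b)$ and $p(1+\ii a)(1+\ii b)$. A move of slope $\sigma$ changes the slopes from $(a,b)$ to $(b,\sigma)$. The position is \emph{admissible} if
$$0<4|b|<|a|<1,$$
and its \emph{reach} is then $|p|e^{-a^2}$.

\begin{lem}\label{lemtravel}(Travel of the Pair) Suppose the pair is in an admissible position with reach $R$, and let $0<|T|<R$. Then one or more moves, using only vectors held by node 2, lead to an admissible position arbitrarily near $T$ with arbitrarily small slopes. Its reach is then arbitrarily near $|T|$.
\end{lem}
\begin{IEEEproof}
\emph{A periodic motion.} Let the pair be at $p$ with slopes $(a,b)$, where for now we assume only $ab(a+b)\ne0$. By (\ref{slope}), the move with $Z=(1+\ii a)(1+\ii b)$ has slope
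\begin{equation}\label{third}
c=-\frac{ab}{a+b},\qquad\text{that is,}\qquad\frac1a+\frac1b+\frac1c=0.
\end{equation}
This relation is symmetric, so repeating the rule produces the slopes $c,a,b,c,a,b,\ldots$. Moreover
$$(1+\ii a)(1+\ii b)(1+\ii c)=1+\ii s,\qquad s=a+D,\qquad D=\frac{b^2(1+a^2)}{a+b}.$$
After $3m$ such moves the pair is at $p(1+\ii s)^{-m}$, again with slopes $(a,b)$.

\emph{Reducing the slopes.} Instead, make only the four moves with slopes $c,a,b,c$, and then move using the vector with image $p(1+\ii b)$. For this fifth move
$$Z=\frac{(1+\ii s)^2}{1+\ii a}=1+\frac{-D^2+\ii(a+2D+as^2)}{1+a^2}.$$
Provided $\im Z\ne0$, the slopes become
\begin{equation}\label{shrink}
(c,\sigma),\qquad\sigma=-\frac{D^2}{a+2D+as^2}.
\end{equation}
Now let $(a,b)$ be admissible. Then $\frac34\le(a+b)/a\le\frac54$, so $D$ has the sign of $a$, and
$$\tfrac45|b|\le|c|\le\tfrac43|b|<\tfrac13|a|,\qquad|D|\le\frac{8b^2}{3|a|}\le\frac{|a|}6,\qquad0<|\sigma|\le\frac{D^2}{|a|}\le\frac{|b|}9 .$$
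So $(c,\sigma)$ is admissible, and the first slope has shrunk by a factor of at least three.

A move of slope $\theta$ multiplies the modulus by $(1+\theta^2)^{-1/2}\ge e^{-\theta^2/2}$. The squares of the five slopes sum to at most $\frac{13}9a^2$. Over any number of repetitions they sum to at most $\frac{13}9\cdot\frac98a^2<2a^2$. We can therefore make the slopes arbitrarily small while the modulus stays at least $R$.

\emph{Reaching $T$.} Now use the periodic motion, with $s\ne0$ as small as we please. Every three moves turn the point through the angle $\arctan|s|$, in a fixed direction, and divide its modulus by $\sqrt{1+s^2}$. Wait until the modulus first falls below $|T|$. During the next full turn the modulus is $|T|(1-O(|s|))$, so the pair comes within $O(|s|)$ of $T$.
\end{IEEEproof}

\begin{lem}\label{lemfirst}(A First Admissible Position) A run from $(e_1,\ldots,e_5)$ leads to the state
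\begin{equation}\label{start}
v_1=e_1+e_3+e_4,\qquad v_2=e_2+e_4+e_5,\qquad v_k=e_1+e_k\quad(k=3,4,5).
\end{equation}
From this state a regular merge and six moves lead to an admissible position.
\end{lem}
\begin{IEEEproof}
Deliver $e_1$ to nodes 3, 4 and 5. Then deliver the initial vectors $e_3,e_4$ to node 1 and $e_4,e_5$ to node 2. This gives (\ref{start}).

Here $\phi(v_1)=(1+\omega)/2$ and $\phi(v_2)=-1/2$. Their foot is $p=\omega/4$, and $\phi(v_2)=p(1+\ii\sqrt3)$. Merge, and then move using $v_3$, for which $Z=-2-2\sqrt3\,\ii$. The slopes are now $(\sqrt3,\sqrt3/2)$. Apply the five moves leading to (\ref{shrink}), with $D=2/\sqrt3$ and $s=5/\sqrt3$. They give the admissible slopes $\big(-1/\sqrt3,\,-1/(8\sqrt3)\big)$.
\end{IEEEproof}

Let $R_0\in(0,\frac14)$ be the reach of this position. Fix constants
\begin{equation}\label{const}
0<L<\Lambda<R_0\qquad\text{with}\qquad\tfrac23\,\E(\Lambda)<\E(L).
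\end{equation}

\subsubsection{Control of Nodes 3, 4 and 5}

Let $k\in\{3,4,5\}$, and let $v$ be a vector for node $k$ with $\|u-v\|^2<2$. Then $|\phi(v)|<1$. Let $f$ be the foot of $\phi(v)$ and $\omega_k=\phi(e_k)$, and define the \emph{level} $\rho_k(v)=|f|$. We call $v$ \emph{loose} if $v\ne\tilde f$. By (\ref{foot}), $\tilde f=P(v,e_k,e_1,e_2)$, so a loose vector satisfies
\begin{equation}\label{loose}
\|u-v\|^2>\E(\rho_k(v)),\qquad|\phi(v)|\ge\rho_k(v).
\end{equation}

A point $T\in\mathbb{C}$ \emph{steers $v$ into} an open interval $J$ if $v,\tilde T,e_k$ are independent and $P(v,\tilde T,e_k)$ is loose with level in $J$. This is an open condition on $v$, $T$ and the endpoints of $J$.

\begin{lem}\label{lemsteer}(Steering a Node) Let $v=P(v,e_k)$ be loose with level $\rho$, and let $L<\mu<r<\rho<\Lambda$. Then some $T$ with $r<|T|<\rho$ steers $v$ into $(L,\mu)$.
\end{lem}
\begin{IEEEproof}
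Let $|T|\le\rho$. By (\ref{loose}), $\tilde T$ is nearer to $u$ than $v=P(v,e_k)$ is, so $\tilde T\notin\mathrm{span}\{v,e_k\}$. Also $v$ and $e_k$ have different images. Thus $v,\tilde T,e_k$ are independent. The vector $w=P(v,\tilde T,e_k)$ has $\|u-w\|^2\le\E(|T|)<2$, and its level $g(T)$ is continuous on the disc $|T|\le\rho$.

At $T=f$ we have $w=\tilde f$, so $g(f)=\rho$. Next, multiplying $T$ by $\omega$ permutes the last three coordinates of $\tilde T$ cyclically. So every circle about $0$ in the disc contains a $T$ with $(1-\tilde T_k)^2\ge\frac13\E(|T|)$. Adding a multiple of $e_k$ to $\tilde T$ removes this part of the error, and therefore
$$\E(g(T))\le\|u-w\|^2\le\tfrac23\E(|T|)<\E(L).$$
On the connected annulus $r<|T|<\rho$, the function $g$ thus takes values below $L$ and values arbitrarily near $\rho$. Choose $T$ there with $L<g(T)<\mu$.

If the resulting $w$ were not loose, $u-w$ would be orthogonal to $e_1$ and $e_2$, as well as to $v$, $e_k$ and $w$. Then $w=P(v,e_k,e_1,e_2,w)$. The first four arguments span a hyperplane, so $w$ would be $\tilde f$ or $u$. Its level would be $\rho$ or $0$, a contradiction.
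\end{IEEEproof}

\subsubsection{Rounds}

Let $(k,k',k'')$ be a cyclic shift of $(3,4,5)$. The \emph{opening} from a state consists of a merge, the move using $v_k$, and the move using the starting value of $v_2$. Let $\G_k$ be the set of states with the following properties, where $\rho_j=\rho_j(v_j)$.
\begin{itemize}
\item (G1): $v_{k'}$ and $v_{k''}$ are loose, and $L<\rho_{k''}<\rho_{k'}<\Lambda$.
\item (G2): $\phi(v_1)$ and $\phi(v_2)$ are defined, distinct, and have a nonzero foot. Both moves of the opening are defined, and their slopes give an admissible position, with reach $R$.
\item (G3): some $T$ with $\rho_{k'}<|T|<R$ steers $v_k$ into $(L,\rho_{k''})$.
\end{itemize}
All quantities involved are continuous and all conditions are strict. Hence $\G_k$ is open in the set of states.

A delivery may be postponed without changing the vector delivered. Below, regular deliveries from node 1 to nodes 3, 4 or 5 are left \emph{pending} until the end of the run.

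\begin{lem}\label{lemend}(Ending a Round) Suppose a regular ideal run has reached an admissible position with reach $R$. Let $w_3,w_4,w_5$ be the vectors that nodes 3, 4, 5 will hold after the pending deliveries. Suppose they are loose, with levels
$$L<\rho_{k''}<\rho_{k'}<\rho_k<\min(\Lambda,R).$$
Then regular operations within the pair, followed by the pending deliveries, lead to a state in $\G_k$.
\end{lem}
\begin{IEEEproof}
By Lemma \ref{lemsteer}, some $T$ with $\rho_{k'}<|T|<\rho_k$ steers $w_k$ into $(L,\rho_{k''})$. Fix $r\in(|T|,\rho_k)$. As $p$ runs over $|p|=r$, the ratio $Z=\phi(w_k)/p$ runs over a circle about $0$, whose radius exceeds $1$ by (\ref{loose}). This circle crosses the line $\re Z=1$ off the real axis. So we can choose $p_0$ with $|p_0|=r$ at which the move using $w_k$ has a slope $a_0$ satisfying
$$0<|a_0|<1,\qquad re^{-2a_0^2}>|T|.$$

By Lemma \ref{lemtravel}, travel to a point $p$ near $p_0$, with last slope $b\ne0$ near $0$. Omit the final merge, and make the pending deliveries. The opening from the resulting state first performs the omitted merge. It then makes a move of slope $a$ near $a_0$, and, by (\ref{third}), a move of slope $c=-ab/(a+b)$, which is nonzero and near $0$. If the approximations are close enough, the final position is admissible, with reach at least $|p|e^{-2a^2}>|T|$. So (G1)--(G3) hold.
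\end{IEEEproof}

\begin{lem}\label{leminit}(Initial Round) A regular ideal run leads from (\ref{start}) to $\G_3$.
\end{lem}
\begin{IEEEproof}
For $|T|<1$ the vectors $e_1+e_k,\tilde T,e_k$ are independent. Write
$$w=P(e_1+e_k,\tilde T,e_k)=\gamma\tilde T+\alpha e_1+\beta e_k .$$
Then $\|u-w\|^2<2$, and the level of $w$ is the distance from $0$ to the line through $T$ and $\omega_k$. As $T$ runs over a circle about $0$ of radius $r<1$, this level takes every value in $[0,r]$.

If $w$ is not loose, its first two coordinates equal $1$, so $\gamma=1$ and $\alpha=0$. Then $w$ is $\tilde T$ with its $k$th coordinate replaced by $1$. Both vectors satisfy $\|z\|^2=u'z$, so $\tilde T_k\in\{0,1\}$. By (\ref{lift}), this confines $T$ to a line and a circle, a nowhere dense set.

We can therefore choose $T_3,T_4,T_5$ with $R_0>|T_3|>|T_4|>|T_5|>\Lambda$ that steer $v_3,v_4,v_5$ into disjoint subintervals of $(L,\Lambda)$, in decreasing order. Nearby points do the same. By Lemmas \ref{lemfirst} and \ref{lemtravel}, the pair can visit such points in turn and finish with reach above $\Lambda$. At each visit, leave the delivery from node 1 to the corresponding node pending. Now apply Lemma \ref{lemend}.
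\end{IEEEproof}

\begin{lem}\label{lemround}(Round $k$) From every state in $\G_k$, a regular ideal run leads to $\G_{k'}$.
\end{lem}
\begin{IEEEproof}
Perform the opening. The points $T$ in (G3) form a nonempty open set. By Lemma \ref{lemtravel} the pair can travel to one of them, arriving with reach above $\rho_{k'}$. Leave the delivery of $\tilde T$ from node 1 to node $k$ pending. It will give node $k$ a loose vector whose level $\rho_k^+$ satisfies $L<\rho_k^+<\rho_{k''}<\rho_{k'}$. Apply Lemma \ref{lemend} to the cyclic shift $(k',k'',k)$.
\end{IEEEproof}

\medskip
\emph{Theorem \ref{thmcounter}} (Five-Node Counterexample)
\begin{IEEEproof}
The sets $\G_k$ are open. By Lemma \ref{lemreal}, the ideal runs of Lemmas \ref{leminit} and \ref{lemround} can therefore be replaced by runs that end in the same sets. Start each round from the state actually reached in the previous one. This gives an infinite list of deliveries that leads from $(e_1,\ldots,e_5)$ through $\G_3,\G_4,\G_5,\G_3,\ldots$.

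Let the $m$th delivery be a signal received at time $m$. If it carries the vector held after the $m'$th delivery, where $0\le m'<m$, transmit it during $(m',m'+1)$. This sequence satisfies (A1) and (A2) with $\tau=\infty$. An increasing change of time gives any finite $\tau$. No signal is in transit at the end of a round.

We check that the sequence is strictly \IVSC. In the initial part, every node has a path to nodes 1 and 2 once the first merge has been carried out. The three pending signals, transmitted later, extend these paths to nodes 3, 4 and 5. Until then those nodes have received only the signals $e_1$ sent at the very start. So the initial part becomes \SVSC{} exactly at its last delivery.

In round $k$, only two signals involve a node outside the pair. One goes from $k$ to 1 during the opening, and is followed by exchanges in both directions within the pair. The other goes from 1 to $k$; it is transmitted after the opening and received last. Consider five consecutive rounds $k,k',k'',k,k'$. After the third opening every node has a path to nodes 1 and 2. The final deliveries of the last three rounds extend these paths to $k''$, $k$ and $k'$. No path from $k''$ to $k'$ is completed earlier, since $k''$ transmits only in the third round and $k'$ next receives at the end of the fifth. So each successive group of five rounds becomes \SVSC{} exactly at its last delivery, as required.

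Finally, (G1) and (\ref{loose}) give $M>\E(L)$ at the end of every round. Errors do not increase along chains. So if some node ever had squared error at most $\E(L)$, then $M\le\E(L)$ would hold from the end of the next \SVSC{} interval onward. This is impossible, and the theorem holds with $\varepsilon=\sqrt{\E(L)}$.
\end{IEEEproof}

\end{document}
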